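# No Free Lunch by Summing over Search Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the no free lunch theorem of Wolpert and Macready. Run a search until it has visited every point, and fix the sequence of costs it is to see. The order of the visits then specifies the cost function. A sum over all cost functions therefore becomes a sum over the algorithm's own choices, whose probabilities add up to one. The same calculation covers deterministic and stochastic algorithms, any number of evaluations, and any performance measure.

## 1 Introduction

A black-box search algorithm looks for good values of a cost function $f:\mathcal X\to\mathcal Y$ by evaluating it at one point after another, choosing each point in the light of earlier results. The no free lunch (NFL) theorem of Wolpert and Macready [13, 14] says that, on average over all $f$, the rule for making these choices has no effect on the costs observed.

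Their proof is an induction on the number of evaluations, and Droste, Jansen and Wegener [2] use induction on $|\mathcal X|$. The shortest proofs we know of take one of two other routes (see [8] for a survey).

The first route is to count. One shows that a deterministic algorithm maps cost functions bijectively to complete cost sequences [10], or one counts the functions that produce a given sequence [13, Section 6]. Related arguments appear in [3, 5, 7, 9]. A second step then treats a stochastic algorithm as a mixture of deterministic ones.

The second route is to make $f$ random and show that each newly observed cost is uniform and independent of the past, even though its location was chosen adaptively [1, 4].

The proof below needs no count of functions, no reduction to deterministic algorithms and no independence argument. It interchanges two sums. It does borrow two ideas. Running the search to exhaustion comes from Radcliffe and Surry [9] and from Schumacher, Vose and Whitley [10], whose proof is the closest to ours. Supplying the costs first and letting the function be built along the way comes from Culberson's adversary [1].

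Section 2 states and proves the theorem, relying on no outside result. Section 3 interprets the proof geometrically, and Section 4 compares it with its predecessors.

## 2 The No Free Lunch Theorem

Let $\mathcal X$ and $\mathcal Y$ be finite nonempty sets, and put $n=|\mathcal X|$. As in [13], a *population* of size $k$ is a sequence

$$d_k=\big((x_1,y_1),\dots,(x_k,y_k)\big)$$

of elements of $\mathcal X\times\mathcal Y$ in which the $x_i$ are distinct. We write $d_i$ for its first $i$ pairs, so $d_0$ is empty.

An *algorithm* $a$ assigns to each population $d$ of size less than $n$ a probability distribution $a(\cdot\mid d)$ on the points that $d$ has not visited. It is deterministic if all these distributions are point masses. When run on $f$, the algorithm starts from $d_0$, and at step $i$ it draws $x_i$ from $a(\cdot\mid d_{i-1})$ and appends $(x_i,f(x_i))$. We write $P(\,\cdot\mid f,m,a)$ for probabilities concerning the first $m$ steps.

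A *performance measure* $\Phi$ is any function of the first $m$ observed costs.

**Theorem** (Wolpert and Macready): For every algorithm $a$, every $m\le n$, every performance measure $\Phi$ and every value $\phi$,

$$\sum_{f\in\mathcal Y^{\mathcal X}}P(\Phi=\phi\mid f,m,a)=\big|\{y\in\mathcal Y^n:\Phi(y_1,\dots,y_m)=\phi\}\big|.\tag{1}$$

In particular, the sum does not depend on $a$.

Taking $\Phi$ to be the histogram of the costs gives the main theorem of [13], its Eq. (1). Taking $\Phi$ to be the identity gives the stronger, time-ordered form stated at the end of Section 2.1 there.

### 2.1 Proof for deterministic and stochastic search

The idea is that a population of size $n$ is the full table of a function.

**Proof:** Let the algorithm run for all $n$ steps, which does not affect the first $m$. Fix a cost sequence $y\in\mathcal Y^n$.

For any ordering $x=(x_1,\dots,x_n)$ of $\mathcal X$, the population $d_n=((x_1,y_1),\dots,(x_n,y_n))$ agrees with exactly one function, namely $x_i\mapsto y_i$. Its probability is $\prod_i a(x_i\mid d_{i-1})$ on that function and zero on every other. Hence

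$$\begin{aligned}
\sum_f P(y\mid f,n,a)&=\sum_x\sum_f P(d_n\mid f,n,a)\\
&=\sum_{x_1}a(x_1\mid d_0)\sum_{x_2}a(x_2\mid d_1)\cdots\sum_{x_n}a(x_n\mid d_{n-1})=1.
\end{aligned}\tag{2}$$

Here $x_i$ ranges over the points not visited in $d_{i-1}$, so each sum, taken from the right, is the total mass of a probability distribution. Adding (2) over all $y$ with $\Phi(y_1,\dots,y_m)=\phi$ gives (1). QED.

### 2.2 Search that revisits points

Wolpert and Macready also allow procedures that revisit points, provided they do not get stuck and only distinct evaluations are counted. Following their idea of deleting the repeats, we check that the definition above already includes these.

Consider a procedure with arbitrary memory and a random seed, which learns about $f$ only by evaluating it. Suppose that on every $f$ it reaches $m$ distinct points with probability one. After that, let it visit the remaining points in a fixed order.

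For a population $d$ of size $k<n$, take any $f$ that agrees with $d$. Define $a(x\mid d)$ as the probability that the next new point is $x$, given that the first $k$ distinct evaluations form $d$. If this condition has probability zero, use any distribution on the unvisited points.

The choice of $f$ is immaterial. With the same seed, runs on two functions agreeing with $d$ are identical up to and including the first request for a point outside $d$, and by then both events in the definition have been decided. So $a$ is an algorithm in our sense. By the chain rule it reproduces the distribution of the procedure's distinct evaluations on every $f$, and (1) applies.

## 3 A geometric view of the proof

Arrange the numbers $P(y\mid f,n,a)$ in a square matrix, with a row for each function $f$ and a column for each sequence $y\in\mathcal Y^n$. The theorem says that this matrix is doubly stochastic.

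Its rows and columns sum to one for the same reason. If we answer the algorithm's requests from a table $f$, it produces a random sequence of costs, whose distribution is row $f$. If we answer its $i$th request with $y_i$, whatever point it asks about, it produces a random table, whose distribution is column $y$.

The functions in the support of column $y$ all have the form $x_i\mapsto y_i$, so they are rearrangements of one another. This gives the known extension of NFL to non-uniform priors [3, 6, 10, 12].

**Corollary:** Suppose a prior satisfies $P(f\circ\pi)=P(f)$ for every $f$ and every permutation $\pi$ of $\mathcal X$. Then $\sum_f P(f)\,P(\Phi=\phi\mid f,m,a)$ does not depend on $a$.

**Proof:** For fixed $y$, the functions $x_i\mapsto y_i$ all have the same prior probability, say $p(y)$. By (2),

$$\sum_f P(f)\,P(y\mid f,n,a)=p(y).\tag{3}$$

Add over $y$ as before. QED.

## 4 Discussion

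The difficulty in the NFL theorem is adaptivity: the points visited depend on the function being averaged over. The table lists what each argument establishes in order to reach the full theorem, stochastic algorithms included. It omits the passage from cost sequences to $\Phi$ and the deletion of repeats, which all of them share.

| Argument | Steps |
|---|---|
| Induction on $m$ [13, Section 2.1] | Condition on the history, split $f$ into visited and unvisited parts, count the latter, and close the induction. |
| Direct count [13, Section 6] | Recover the visited points from the costs, characterize the functions giving those costs, count them, and extend to stochastic algorithms. |
| Bijection [10] | Show that equal complete cost sequences force equal runs and equal functions, compare cardinalities, and extend to stochastic algorithms. |
| Random $f$ [1, 4] | Write the uniform prior as a product, show that independence survives the adaptive choice of a point, and multiply the conditional probabilities. |
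| Section 2.1 above | Observe that a full table specifies one function, and add up the algorithm's choice probabilities. |

The saving comes from fixing the whole search order before summing over $f$. The inner sum in (2) then has at most one nonzero term, and there are no unvisited points to reason about. Adaptivity remains only in the arguments $d_{i-1}$, where it is harmless because $a(\cdot\mid d)$ has mass one for every $d$. Eq. (2) even holds for infinite $\mathcal Y$, where neither a uniform prior nor the pigeonhole principle is available.

The earlier short proofs leave only a few steps to remove. For deterministic algorithms alone, (2) expresses the same fact as the bijection of [10], and the gain over that proof or the direct count is slight. The main gain is that the full stochastic theorem now takes one identity, with no deterministic case to prove first. Products of choice probabilities like the one in (2) are standard in sequential decision theory, for example as realization weights in games [11]. We do not know of an earlier proof of NFL in this form, though so short a calculation may have been noticed before.
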